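# BLIND DECONVOLUTION OF GENERIC SPIKES WITH AN ARBITRARY REAL NONVANISHING TRANSFER FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for lifted blind spikes deconvolution confine the point spread function to a known low-dimensional subspace. We replace this assumption by symmetry: the transfer function is real and nonzero on the observed frequencies, with unknown magnitudes and signs. Almost every train of $K\ge3$ spikes with complex amplitudes is then determined by $O(K\log K)$ consecutive noiseless samples, up to scaling and a half-period shift. We also give an algorithm that makes polynomially many exact calls to a semidefinite solver. With high probability it recovers the spikes from a bandwidth of order $K(Z+1)^{1/2+\varepsilon}$, up to logarithms, where $Z$ bounds the number of sign changes. This requires at least polylogarithmically many spikes, with random separated locations, random phases, and generic moduli of bounded peak-to-average ratio. If the signs are known, one convex program suffices and is stable under bounded noise.

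***Index Terms*—** blind spikes deconvolution, self-calibration, atomic norm, identifiability

## 1. INTRODUCTION

In blind spikes deconvolution, a train of $K$ point sources is observed through an unknown filter with cut-off frequency $f$, and both are to be estimated from one record. The same equations describe a uniform linear array with unknown antenna gains.

The standard remedy for the ill-posedness is to place the filter in a known random subspace of dimension $L$. AtomicLift then succeeds when $f$ is of order $K^2L^2$ [2], and its behavior under noise is studied in [1]. Later work reduced the order to $KL$ [3, 4]. Chi [1] draws attention to antennas with outlying gains, and asks what happens when the subspace model is inexact. Other approaches use spikes on a grid, together with a short filter [5] or an initial approximation of the filter [6].

This paper removes the subspace and lets every gain be an arbitrary nonzero real number. A conjugate-symmetric point spread function has a real transfer function. It is positive for a Gaussian blur, and changes sign for a centered motion blur. The model has one unknown gain per sample, so the lifted guarantees would need $L=2f+1$ and do not apply. It does not contain the subspace model, whose gains may be complex.

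The data now consist of the Fourier phases modulo $\pi$. Hayes, Lim and Oppenheim [7] gave uniqueness conditions from such data for sequences on a grid, with a sample count governed by the length of the sequence. Phase-only compressed sensing [8, 9] exploits sparsity, but these works assume Gaussian measurements and phases known modulo $2\pi$.

We prove that $O(K\log K)$ noiseless samples identify generic complex spikes, whatever the gains (Theorem 2). For random spikes under the conditions of Theorem 3, we recover them efficiently from bandwidth about $K(Z+1)^{1/2+\varepsilon}$. This is nearly linear for a bounded number of sign changes, and nearly quadratic for completely arbitrary signs. The algorithm estimates most of the signs, and then applies a convex program that tolerates the remaining errors (Theorem 1).

The program uses the linear constraints of [8, 9] with the atomic norm. Its analysis draws on [11, 12], on the pairing of an inexact certificate with a weak isometry in [13], and on the iterated Poincaré inequalities of [14]. Intersecting shifted supports is an idea from sparse phase retrieval [10], and chains of observation fields come from algebraic systems theory [15].

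Section 2 sets up the model. Sections 3 and 4 treat known and unknown signs, Section 5 contains the proofs, and Section 6 concludes. Products and functions of vectors are entrywise. We write $A\lesssim B$ for $A\le CB$, where $C,c$ are positive numerical constants.

## 2. BACKGROUNDS

Let $f$ be even, $N=2f+1$, and $e_\tau(n)=e^{-2\pi in\tau}$. We observe

$$y_n=g_nx_n+w_n,\qquad x=\sum_{k=1}^Ka_ke_{\tau_k},\qquad |n|\le f,\tag{1}$$

with $a_k\in\mathbb C\setminus\{0\}$ and $g_n\in\mathbb R\setminus\{0\}$. Let $\mathcal T=\{\tau_k\}$ have minimum wrap-around separation $\Delta$. The maps

$$x_n\mapsto\lambda(\pm1)^nx_n,\qquad\lambda\in\mathbb R\setminus\{0\},\tag{2}$$

can be absorbed into $g$, so they are unavoidable ambiguities.

The atomic norm $\|z\|_{\mathcal A}=\min\{\sum_l|c_l|:z=\sum_lc_le_{\theta_l}\}$ is semidefinite representable. Define weights by

$$\sum_{|n|\le f}W_ne^{2\pi in\tau}=\Big[\frac{\sin((f/2+1)\pi\tau)}{(f/2+1)\sin\pi\tau}\Big]^4 .$$

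They satisfy $0<W_n\le2/f$ and sum to one. Put $\langle z\rangle=\sum_nW_nz_n$, $\langle z,z'\rangle=\langle z\overline{z'}\rangle$ and $\|z\|^2=\langle z,z\rangle$. With $\|z\|_*=\sup_\theta|\langle z,e_\theta\rangle|$ we have $|\langle z,z'\rangle|\le\|z\|_*\|z'\|_{\mathcal A}$.

Let $D$ be an upper bound on $K\max_k|a_k|^2/\|a\|_2^2$, and set

$$\ell=\log f,\qquad Q=D\ell .$$

Let $\kappa K$ be the maximum, over arcs $I$ of length $1/f$, of the two counts

$$\#\{(j,k):\tau_j+\tau_k\in I\},\qquad\#\{(j,k):j\ne k,\ \tau_j-\tau_k\in I\}.$$

Thus $\kappa\ge1/K$ measures how much $\mathcal T$ overlaps its reflections and translates.

## 3. DECONVOLUTION WITH KNOWN SIGNS

Given a vector $\hat u$ with entries of modulus one that estimates $u=x/|x|$, consider

$$\min_z\|z\|_{\mathcal A}\quad\text{s.t.}\quad\operatorname{Re}\langle z,\hat u\rangle=1,\quad\|\operatorname{Im}(\bar{\hat u}z)\|\le\epsilon,\quad\|z\|_\infty\le\ell.\tag{3}$$

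Let $T_k$ be the arc of radius $1/(2f)$ around $\tau_k$.

**Theorem 1.** *Fix the locations and moduli, with $\Delta\ge2/f$ and $\kappa\le cQ^{-38}$. Let the phases of the $a_k$ be independent and uniform. With probability at least $1-1/f$, the following holds for all $\hat u$ with*

$$\big\|x-|x|\hat u\big\|\le cQ^{-8}\|a\|_2.\tag{4}$$

*The number $b=\operatorname{Re}\langle x,\hat u\rangle$ is positive. If $\epsilon\ge\|\operatorname{Im}(\bar{\hat u}x)\|/b$, then every solution $\hat z$ of (3), and every optimal decomposition $\hat z=\sum_lc_le_{\theta_l}$, satisfy*

$$\|\hat z-x/b\|\lesssim Q^4\epsilon,\tag{5a}$$

$$\sum_k\Big|\frac{a_k}b-\sum_{\theta_l\in T_k}c_l\Big|+\sum_l|c_l|\min\{1,f^2\operatorname{dist}(\theta_l,\mathcal T)^2\}\lesssim\sqrt K\,Q^4\epsilon.\tag{5b}$$

For positive gains, take $\hat u=y/|y|$. Then $|x_n-|x_n|\hat u_n|\le2|w_n|/g_n$, so the error is linear in the relative noise. If instead $\hat u_n=\pm u_n$ and (4) holds, we may take $\epsilon=0$. Recovery is then exact even though some signs are wrong.

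## 4. DECONVOLUTION WITH UNKNOWN SIGNS

In this section $w=0$.

### 4.1. Identifiability

**Theorem 2.** *Let $K\ge3$ and $N\ge3K(3+2\log_2K)$. For Lebesgue-almost every $(a,\tau)\in\mathbb C^K\times[0,1)^K$, the following holds. If $gx=g'x'$, where $g,g'$ are real and nowhere zero and $x'$ has at most $K$ spikes, then $x'$ is obtained from $x$ by (2).*

No separation is required. The bound is optimal up to the logarithm, because $N$ real phases must determine $3K-1$ real parameters.

### 4.2. Sign recovery via lagged products

Suppose $g$ changes sign at most $Z$ times, and let $\hat u=y/|y|$, extended by zero outside the band. For small lags $h$, the unknown signs cancel in most products $\hat u_n\hat u_{n+h}$. Demodulating these products at the location of one spike exposes a weak copy of the whole train. The interference depends on the spike used, so an intersection over several spikes removes it.

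The algorithm is given $K,D,Z$ and an integer $r\ge2$. Set $\gamma=Q^{-C_1}$ for a large numerical constant $C_1$. Let $m=\min\{K,\lfloor\gamma^8f/(Z+1)\rfloor\}$ if this is at least $\gamma^{-40}$, and $m=1$ otherwise. Put $\rho=K^2/(fm)$, $R=2r+1$ and $\Theta=\{0,1/N,\dots,(N-1)/N\}$, and define

$$A(\sigma,\psi)=\frac1m\sum_{h=0}^{m-1}\bar e_\psi(h)\sum_nW_n\hat u_n\hat u_{n+h}\bar e_\sigma(n).\tag{6}$$

Divide the $(\sigma,\psi)$-torus into cells of size $1/N\times1/m$. For a set $S$ of cells, let $\deg_S(\theta)$ be the measure of $\{\tau:(\theta+\tau,\tau)\in S\}$. The *fine grid* has spacing $N^{-3}$.

1. Let $S_0$ consist of the cells containing a fine-grid point where $|A|\ge\gamma/K$. Discard each $\theta\in\Theta$ with $\deg_{S_0}(\theta)>\gamma^{-5}\rho$.
2. For each tuple $(\hat\tau_1,\dots,\hat\tau_R)$ on the fine grid, *select* the remaining $\theta$ for which $3\gamma/K\le|A(\theta+\hat\tau_j,\hat\tau_j)|\le Q/K$ for all $j$. Form $\hat x=\sum_{\theta\text{ selected}}A(\theta+\hat\tau_1,\hat\tau_1)e_\theta$.
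3. For each such $\hat x$ and each $\omega\in\{\pm1,\pm i\}$, set $s=\operatorname{sign}\operatorname{Re}(\omega\bar{\hat u}\hat x)$, with $\operatorname{sign}0=1$. Solve (3) with $s\hat u$ in place of $\hat u$, and $\epsilon=0$.
4. Return any solution $\hat z$ that has no zero entry and at most $K$ spikes, as tested by Prony's method, together with $\hat g=y/\hat z$.

We count exact real arithmetic, root finding and exact solutions of (3) as operations. The algorithm uses $f^{O(r)}$ of them.

### 4.3. Performance guarantee

**Theorem 3.** *There is a numerical constant $C_0$ such that the following holds for every integer $r\ge2$, every even $f\ge f_0(r)$, and almost every vector of moduli $(|a_k|)$. Draw the locations uniformly subject to $\Delta\ge2/f$, and draw the phases independently and uniformly. Suppose*

$$K\ge Q^{C_0},\qquad f\ge Q^{C_0}K(Z+1)^{1/2+1/r}.\tag{7}$$

*Then, with probability at least $1-\ell^{-10}$, the algorithm recovers $x$ and $g$ exactly up to (2), simultaneously for all real nowhere-zero $g$ with at most $Z$ sign changes.*

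Every $g$ has at most $2f$ sign changes. Hence all real nowhere-zero transfer functions are covered when $Q^{C_0}\le K\le f^{1/2-1/r}/(3Q^{C_0})$. The magnitudes of the gains never enter the conditions.

## 5. PROOFS

### 5.1. Tools

Normalize $\|a\|_2=1$. Write $\zeta_k=a_k/|a_k|$, $e_k=e_{\tau_k}$, $V\alpha=\sum_k\alpha_ke_k$ and $(a,\alpha)=\sum_ka_k\bar\alpha_k$. Let $t_n$ be the positive multiple of $n$ with $\|t\|=1$. Then $|t_n|\le4$, and $\|tz\|_{\mathcal A}\lesssim\|z\|_{\mathcal A}$ by Bernstein's inequality and duality. The hypotheses of Theorems 1 and 3 force $f$ to be large.

**(T1)** [11, Sec. 2]. We have $|\langle t^je_\tau,e_\theta\rangle|\lesssim(1+f|\tau-\theta|)^{-4}$ for $j=0,1,2$. If $f\ge128$ and $\Delta\ge2/f$, the Gram matrix $G$ of the vectors $e_k,te_k$ satisfies $\|G-I\|_{\infty\to\infty}\le1/2$. Let $q$ be the element of their span $\mathcal U$ with $\langle q,e_k\rangle=\zeta_k$ and $\langle q,te_k\rangle=0$. Then $P(\theta)=\langle q,e_\theta\rangle$ obeys

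$$|P(\theta)|\le1-c\min\{1,f^2\operatorname{dist}(\theta,\mathcal T)^2\}.$$

By the kernel decay, the entries of $G-I$ have total modulus $O(\kappa K)$. Therefore

$$\|(G-I)\alpha\|_2\lesssim\sqrt{\kappa K}\,\|\alpha\|_\infty.\tag{8}$$

**(T2)** The large sieve [16]. If every arc of length $1/f$ contains at most $J$ of the points $\theta_j$, then $\sum_j|\langle z,e_{\theta_j}\rangle|^2\lesssim J\|z\|^2$. The analogous bound holds for averages of length $m$ at scale $1/m$, and for two-variable transforms such as (6) at the scale of the cells.

**(T3)** For a smooth map $F$ from $\mathbb C^K$ to a Euclidean space and $p\ge2$,

$$\|F(\zeta)-\mathbb EF(\zeta)\|_{L^p}\lesssim\sqrt p\,\big\|\|\nabla F(\zeta)\|_{\rm F}\big\|_{L^p}.$$

This follows from the Maurey–Pisier inequality [17], since a uniform phase is a Lipschitz image of a Gaussian variable.

**(T4)** [18]. For $K\times K$ matrices $H_j$, the operator norm of $\sum_j\zeta_jH_j$ has $L^p$ norm at most

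$$C\sqrt{p+\log K}\,\max\Big\{\Big\|\sum_jH_jH_j^H\Big\|_{\rm op},\Big\|\sum_jH_j^HH_j\Big\|_{\rm op}\Big\}^{1/2}.$$

**(T5)** [19, Thm. 3.5(a)]. For a family of matrices $H$ with covering numbers $\mathcal N(s)$ in operator norm,

$$\big\|\sup_H\|H\zeta\|_2\big\|_{L^p}\lesssim\int_0^\infty\!\sqrt{\log\mathcal N(s)}\,ds+\sup_H\|H\|_{\rm F}+\sqrt p\,\sup_H\|H\|_{\rm op}.$$

We always take $p=C\ell$. Markov's inequality then permits union bounds over polynomially many events, and suprema over frequencies reduce to polynomial grids. "With high probability" means with failure probability $O(f^{-2})$.

### 5.2. Three lemmas

**Lemma 1.** *Let $\Delta\ge2/f$, let $z=\sum_lc_le_{\theta_l}$ be an optimal decomposition, and put $\Gamma=\|z\|_{\mathcal A}-\operatorname{Re}\langle z,q\rangle$. Write $z-x=V\alpha+tV\beta+d_2$ with $d_2\perp\mathcal U$. Then each of the following is $O(\Gamma)$:*

$$\|d_2\|_{\mathcal A},\qquad\sum_k|\operatorname{Re}(\beta_k\bar\zeta_k)|,$$

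$$\sum_k\Big|\alpha_k+a_k-\sum_{\theta_l\in T_k}c_l\Big|,\qquad\sum_l|c_l|\min\{1,f^2\operatorname{dist}(\theta_l,\mathcal T)^2\}.$$

*Proof.* With $s_l=c_l/|c_l|$,

$$2\Gamma=\sum_l|c_l|\big(1-|P(\theta_l)|^2+|s_l-P(\theta_l)|^2\big).$$

By (T1), this bounds the last quantity. For $\theta_l\in T_k$ put $o_l=f(\theta_l-\tau_k)$. Since $P'(\tau_k)=0$, Bernstein's inequality gives $|P(\theta_l)-\zeta_k|\lesssim o_l^2$. Hence the sum of $|c_l|(o_l^2+|s_l-\zeta_k|^2)$ over these atoms is $O(\Gamma)$.

By Taylor's formula, $e_{\theta_l}=e_k-iC'o_lte_k$ up to atomic norm $O(o_l^2)$, where $C'=O(1)$ is real. So, up to a remainder of atomic norm $O(\Gamma)$, the vector $z-x$ has coefficients

$$\alpha_k^0=\sum_{\theta_l\in T_k}c_l-a_k,\qquad\beta_k^0=-iC'\sum_{\theta_l\in T_k}c_lo_l .$$

Moreover $\sum_k|\operatorname{Re}(\beta_k^0\bar\zeta_k)|\lesssim\sum|c_l||o_l||s_l-\zeta_k|\lesssim\Gamma$. By (T1), the projection of any atom onto $\mathcal U$ has coefficients of $\ell_1$ norm $O(1)$. Projecting the remainder finishes the proof. ∎

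For $0<\delta<1$ define

$$\phi(z)=\frac z{\sqrt{\delta^4+|z|^2}},\qquad\chi(z)=\frac{\delta^2}{\sqrt{\delta^4+|z|^2}},\qquad v=\frac{V\zeta}{\sqrt K}.$$

The derivatives of $\phi$ and $\chi$ of order $j$ are $O(\delta^{-2j})$, and $|z/|z|-\phi(z)|\le\chi(z)$. Below, $\partial$ and $\bar\partial$ are Wirtinger derivatives.

**Lemma 2.** *Let $\Delta\ge2/f$ and $\kappa\le\delta^{14}Q^{-3}$. Let $\Phi:\mathbb C^2\to\mathbb C$ be smooth, with third derivatives bounded by $B$ and $\Phi(\omega z,\omega z')=\omega\Phi(z,z')$ for $|\omega|=1$. With high probability, $\|x\|_\infty\lesssim\sqrt\ell$, $\|\chi(x)\|\lesssim\delta$, and*

$$\|\Phi(x,v)-c'x-c''v\|_*\lesssim BQ^{3/2}\sqrt{\kappa/K},\tag{9}$$

*where $c'=\mathbb E\,\partial_1\Phi(x_0,v_0)$ and $c''=\mathbb E\,\partial_2\Phi(x_0,v_0)$.*

*Proof.* The first bound is Hoeffding's inequality. The Berry–Esseen theorem for $\operatorname{Re}x_n$ gives $\mathbb P(|x_n|\le s)\lesssim s+\sqrt{D/K}$. Summing over dyadic $s$ yields $\mathbb E\chi(x_n)^2\lesssim\delta^2$. The map $\zeta\mapsto\|\chi(x)\|$ has Lipschitz constant $O(\delta^{-2}\sqrt{D/K})$, so (T3) gives the second bound.

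Let $\Psi(z,z')=\Phi(z,z')-c'z-c''z'$. The law of $(x_n,v_n)$ is rotation invariant and independent of $n$. At this point $\Psi$ and its second derivatives have mean zero, because they are odd. The $\bar\partial$ derivatives have mean zero by rotation invariance, and the $\partial$ derivatives by the choice of $c',c''$. Thus $F=\langle\Psi(x,v),e_\theta\rangle$, $\nabla F$ and $\nabla^2F$ are centered. Three applications of (T3) give

$$\|F\|_{L^p}\lesssim p^{3/2}\sup\|\nabla^3F\|_{\rm F}.$$

An entry $(j,k,l)$ of $\nabla^3F$ is a sum of $O(1)$ terms. Each is at most $(D/K)^{3/2}$ times $|\langle\Phi^{(3)}(x,v),e_{\theta\pm\tau_j\pm\tau_k\pm\tau_l}\rangle|$, for one of finitely many third derivatives $\Phi^{(3)}$. Two of the three signs agree, so at most $\kappa K^2$ triples fall in an arc of length $1/f$. By (T2), $\|\nabla^3F\|_{\rm F}^2\lesssim B^2D^3\kappa/K$. This proves (9). ∎

**Lemma 3.** *Let $\Delta\ge2/f$, $\Lambda\ge1$ and $\kappa\le\Lambda^{-2}$. Put $\mathcal D=\{d:\|d\|\le1,\ \|d\|_{\mathcal A}\le\sqrt K/\Lambda\}$. With high probability, every $d=V\alpha+tV\beta+d_2$ with $\|\alpha\|_2,\|\beta\|_2\le1$ and $d_2\in\mathcal D$ satisfies*

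$$\Big|2\|\operatorname{Im}(\bar xd)\|^2-\|d\|^2\Big|\lesssim Q^{5/2}/\Lambda+|(a,\alpha)|+|(a,\beta)|.$$

*Proof.* Fix $\mu$ with $\|\mu\|_\infty\le1$, and consider the following forms, which are linear in $a$:

$$\begin{aligned}
F_1(d,\alpha)&=\langle x\mu d\,\overline{V\alpha}\rangle-(a,\alpha)\langle\mu d\rangle=\sum_{j\ne k}a_j\bar\alpha_k\langle\mu de_j\bar e_k\rangle,\\
F_2(\alpha',\alpha)&=F_1(\overline{V\alpha'},\alpha)-(a,\alpha')\langle\mu\overline{V\alpha}\rangle,\\
F_3(d,d')&=\langle x\mu dd'\rangle .
\end{aligned}$$

Take the suprema of $|F_1(V\alpha',\alpha)|$, $|F_2|$, $|F_1(d,\alpha)|$ and $|F_3|$ over unit $\alpha,\alpha'$ and $d,d'\in\mathcal D$. We claim that each has $L^p$ norm $O(\sqrt D\ell^2/\Lambda)$, even if some $a_j$ are replaced by zero. By (T2),

$$\sum_{j\ne k}|\langle ze_j\bar e_k\rangle|^2+\sum_{j,k}|\langle ze_je_k\rangle|^2\lesssim\kappa K\|z\|^2.\tag{10}$$

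The first two forms are matrix series. To bound their variances, fix one unit vector and sum the squared coefficients over $j$ and over the coordinates $k$ of the other vector. There are three cases.

- For $F_1$ with $\alpha'$ fixed, (10) applies directly.
- For $F_1$ with $\alpha$ fixed, the coefficients are $a_j(\langle\mu\overline{V\alpha}e_je_k\rangle-\bar\alpha_j\langle\mu e_k\rangle)$.
- For the symmetric form $F_2$, they are $a_j(1_{j\ne k}\langle\mu\overline{V\alpha'}e_j\bar e_k\rangle-\bar\alpha'_j\langle\mu\bar e_k\rangle)$.

Each sum is $O(D\kappa)$, so (T4) gives $O(\sqrt{D\kappa\ell})$, which suffices.

Next, $F_1(d,\alpha)=\alpha^HH_d\zeta$, where $H_d$ is linear in $d$ and

$$\|H_d\|_{\rm F}\lesssim\sqrt{D\kappa}\,\|d\|,\qquad\|H_d\|_{\rm op}\lesssim\sqrt{D/K}\,\|d\|_\infty .$$

The coefficient vector of $F_3$ has norm $O(\sqrt{D/K}\|dd'\|)$. On $\mathcal D$ it is therefore $O(\sqrt{D/K})$-Lipschitz in each argument for the supremum norm.

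We cover the unit atomic ball in that norm by Maurey's method, as in [20]. Each element is within $s$ of an average of $O(\ell/s^2)$ atoms with unimodular coefficients. Rounding these to a polynomial grid gives entropy $O(\ell^2/s^2)$ for $s\ge1/f$. For smaller $s$, a volume bound gives $O(f\log(3/s))$. So the entropy integral of $\mathcal D$ is $O(\ell^2\sqrt K/\Lambda)$, and (T5) proves the claim.

Now substitute $\mu=t^b\bar x$ or $\mu=t^bx$ with $b\in\{0,1,2\}$, using only the latter in $F_2$. The forms become quadratic in $a$. Let $I$ be a uniformly random subset of the spikes. The off-diagonal part of each form is four times the mean over $I$ of the form in which $x$ uses the spikes in $I$ and $\mu$ uses the others. These two groups are independent, and $\|\mu\|_\infty$ has $L^p$ norm $O(\sqrt\ell)$. Hence the off-diagonal parts are uniformly $O(Q^{5/2}/\Lambda)$ with high probability.

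The diagonal part of $|x|^2$ is $1$. That of $x^2$ is $\sum_ja_j^2e_j^2$, which is uniformly $O(\sqrt{Q/K})$ by Hoeffding's inequality. The diagonal parts of the subtracted terms are $O(D/K)$.

Finally, expand $d$ in the identity

$$2\|\operatorname{Im}(\bar xd)\|^2-\|d\|^2=\langle(|x|^2-1)|d|^2\rangle-\operatorname{Re}\langle x^2\bar d^2\rangle .$$

Up to conjugation, every term is one of those just bounded, plus its subtracted terms. The latter are $O(|(a,\alpha)|+|(a,\beta)|)$. ∎

### 5.3. Proof of Theorem 1

Let $\Lambda=Q^{5/2}/c_1$ and $\delta=c_1/\Lambda$, where $c_1$ is small and implied constants do not depend on it. For small enough $c$, the hypotheses give $\kappa\le\delta^{14}Q^{-3}$ and $\|x-|x|\hat u\|\le\delta^3$.

Considering $|x_n|\le\delta^2$ and $|x_n|>\delta^2$ separately, we find

$$|\hat u-\phi(x)|\le3\chi(x)+\delta^{-2}\big|x-|x|\hat u\big|.$$

Apply Lemma 2 to $\phi(z)$ and to $|z|^2z'-z^2\overline{z'}=2iz\operatorname{Im}(\bar zz')$. This gives

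$$\hat u=c_\phi x+\xi_0+\xi_1,\qquad v=2ix\operatorname{Im}(\bar xv)+\frac{\|a\|_1}{\sqrt K}x+\xi_2,\tag{11}$$

with $\|\xi_0\|\lesssim\delta$ and $\|\xi_1\|_*,\|\xi_2\|_*\lesssim\delta/\sqrt K$. Here $c_\phi=\mathbb E\,\partial\phi(x_0)\ge1/3$, by Jensen's inequality and $\partial\phi(z)\ge\frac12(\delta^4+|z|^2)^{-1/2}$. Since $\|x\|^2\in[1/2,3/2]$ and $\|x\|_{\mathcal A}\le\sqrt K$, pairing (11) with $x$ shows that $b$ and $c_\phi$ lie between positive constants. In particular $x/b$ is feasible.

Apply Lemma 1 to $z=b\hat z$, and put

$$d=z-x,\qquad\eta=\|\operatorname{Im}(\bar xd)\|,\qquad M=\|d\|+\Lambda\Gamma/\sqrt K .$$

Then $\|\alpha\|_2,\|\beta\|_2\lesssim M$, $d_2\in CM\mathcal D$ and $\|d\|_{\mathcal A}\lesssim\sqrt KM$.

Each $x_n$ is within $\sqrt2|\operatorname{Im}(\bar{\hat u}_nx_n)|$ of one of $\pm|x_n|\hat u_n$. Feasibility gives $\|\operatorname{Im}(\bar{\hat u}d)\|\lesssim\epsilon$ and $\|d\|_\infty\lesssim\ell$. Therefore $\eta\lesssim\ell\epsilon$.

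Since $\operatorname{Re}\langle d,\hat u\rangle=0$, the first identity in (11) gives $|\operatorname{Re}\langle d,x\rangle|\lesssim\delta M$. The second then gives $|\operatorname{Re}\langle d,v\rangle|\lesssim\sqrt\ell\,\eta+\delta M$. Optimality implies $\Gamma\le-\operatorname{Re}\langle d,q\rangle$, and $\|q-\sqrt Kv\|\lesssim\sqrt{\kappa K}$ by (8). Hence

$$\Lambda\Gamma/\sqrt K\lesssim\Lambda\sqrt\ell\,\eta+c_1M.\tag{12}$$

By (8), $(\alpha,a)$ and $(\beta,a)$ differ from $\langle d,x\rangle$ and $\langle d,tx\rangle$ by $O(\sqrt{D\kappa}M)$. The imaginary parts of the last two numbers are $O(\eta)$. Lemma 1 gives $|\operatorname{Re}(\beta,a)|\lesssim\sqrt{D/K}\,\Gamma\le c_1M$. Thus $|(a,\alpha)|+|(a,\beta)|\lesssim\eta+c_1M$, and Lemma 3 yields

$$\|d\|^2\lesssim\eta^2+\eta M+c_1M^2 .$$

For small $c_1$, this and (12) give $M\lesssim\Lambda\sqrt\ell\,\eta$. Fixing $c_1$, we obtain $M\lesssim Q^4\epsilon$. This proves (5a), and (5b) follows from Lemma 1. ∎

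### 5.4. Proof of Theorem 2

Relabel the samples as $0,\dots,N-1$, which only rotates the amplitudes. For a point $(a,b,z)\in\mathbb C^{2K}\times(\mathbb C^*)^K$ put

$$x_n=\sum_ka_kz_k^n,\qquad\tilde x_n=\sum_kb_kz_k^{-n},\qquad R_n=x_n/\tilde x_n .$$

Spike trains are the points with $b=\bar a$ and $|z_k|=1$, and for them $R_n=y_n/\bar y_n$ is observed. A nonzero polynomial vanishes only on a null set of spike trains.

*Step 1: the infinite sequence determines the point.* Suppose all $a_k,b_k$ are nonzero and the $z_k$ are multiplicatively independent. Let another point satisfy $x'_0\ne0$ and $x_n\tilde x'_n=\tilde x_nx'_n$ for all $n\ge0$. We show that it equals $(\lambda a,\lambda b,\pm z)$ up to a permutation.

Exponential sequences are linearly independent. So $x\tilde x'=\tilde xx'$ holds in the group algebra of the group generated by the $z_k$ and $z'_k$. Modulo torsion, this is an identity of Laurent polynomials, and $x'$ remains nonzero because $x'_0\ne0$.

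A Laurent polynomial with $K\ge3$ terms and affinely independent exponents is irreducible. Indeed, after refining the lattice and rescaling, it is a monomial times the irreducible polynomial $1+t_1^M+\dots+t_{K-1}^M$. Thus $x$ and $\tilde x$ are irreducible. They are not associates, because a simplex of dimension at least two is not a translate of its negative.

It follows that $x$ divides $x'$. The Newton polytope of $x'$ then has dimension at least $K-1$, so $x'$ has $K$ affinely independent exponents and is irreducible too. Hence $x'=wx$ and $\tilde x'=w\tilde x$ for a monomial $w$. Summing the exponents in both identities shows that $w$ is constant.

After reordering, $z'_k=\omega_kz_k$ with roots of unity $\omega_k$, and all $a'_k,b'_k$ are nonzero. In the original identity, compare the terms equal to $z_j/z_k$ modulo torsion. This gives $a_jb'_k=a'_jb_k$ and $\omega_j\omega_k=1$ for all $j\ne k$. Since $K\ge3$, the assertion follows.

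*Step 2: reduction to fields.* Let $\mathbb F_n=\mathbb C(R_0,\dots,R_{n-1})$ and $\mathbb F_\infty=\bigcup_n\mathbb F_n$. Suppose $\mathbb F_N=\mathbb F_\infty$. Then each $R_n$ is a quotient $P_n/Q_n$ of polynomials in $R_0,\dots,R_{N-1}$. The identity $x_nQ_n=\tilde x_nP_n$ holds wherever $\tilde x_0,\dots,\tilde x_{N-1}$ are nonzero.

For almost every spike train, all $Q_n$ and $x_n$ are nonzero and the hypotheses of Step 1 hold. Any point with the same first $N$ ratios has the same $P_n$ and $Q_n$. It therefore satisfies $x_n\tilde x'_n=\tilde x_nx'_n$ for all $n\ge0$, and Step 1 applies. If that point is a spike train, then $\lambda$ is real. So it suffices to prove $\mathbb F_N=\mathbb F_\infty$.

*Step 3: the chain stops quickly.* A subfield of a finitely generated field is finitely generated, so $\mathbb F_n=\mathbb F_\infty$ for some $n$. By Step 2, the corresponding map has a one-dimensional fiber. By the fiber dimension theorem and scale invariance, $\mathbb F_\infty$ has transcendence degree $d=3K-1$.

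The automorphism $(a_k,b_k,z_k)\mapsto(a_kz_k,b_k/z_k,z_k)$ sends $R_n$ to $R_{n+1}$. Consequently, if $R_n$ is algebraic over $\mathbb F_n$, so are all later ratios. Likewise, if $R_n\in\mathbb F_n$, then $\mathbb F_n=\mathbb F_\infty$. The first fact shows that $R_0,\dots,R_{d-1}$ are algebraically independent.

Fix the scale by $b_1=1$, and let $\mathbb F$ be the rational function field in the other $d$ variables. The degree $[\mathbb F:\mathbb F_d]$ is the size of a generic fiber of $(R_0,\dots,R_{d-1})$. Clearing denominators gives $d$ equations of degree at most $4K^2$. Bézout's bound on isolated solutions gives $[\mathbb F:\mathbb F_d]\le(4K^2)^d$.

Each strict inclusion $\mathbb F_n\subsetneq\mathbb F_{n+1}$ with $n\ge d$ at least halves $[\mathbb F:\mathbb F_n]$, and the first equality is final. So the chain has stopped by $n=d(3+2\log_2K)$. ∎

### 5.5. Proof of Theorem 3

Write $A\lessapprox B$ for $A\le Q^CB$, where $C$ depends on neither $r$ nor $C_1$. Since $f\ge f_0(r)$, this absorbs constants depending on $r$. We take $C_1$ large compared with these exponents, and then $C_0$ larger still.

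The choice of $m$ gives $K/f\le\rho\lesssim K/f+\gamma^{-48}K^2(Z+1)/f^2$. By (7), both $K/f$ and $K^2(Z+1)/f^2$ are at most $Q^{-C_0/2}(K/f)^{1/r}$. Hence

$$K/f\le\rho\le\gamma^{100}(K/f)^{1/r}.\tag{13}$$

*Step 1: the locations.* Given any of the other locations, each $\tau_k$ has density at most $2$. Reveal them in order. By separation, each adds $O(1)$ pairs to a count defining $\kappa$, with conditional mean $O(K/f)$. Chernoff's bound for adapted sums gives, with high probability,

$$\kappa\lesssim K/f+\ell/K,$$

so $\kappa\le\gamma^{100}$. In the same way, every arc of length $1/m$ contains $O(K\ell/m)$ spikes.

We also have, with high probability and for all sets $S$ of cells,

$$\frac1K\#\{k:(\theta+\tau_k,\tau_k)\in S\}\le4\deg_S(\theta)+\nu_S(\theta),\qquad\sum_{\theta\in\Theta}\nu_S(\theta)^2\lesssim\frac{\ell|S|}K.\tag{14}$$

To see this, use rejection sampling to embed $\mathcal T$ in $4K$ independent uniform points, which fails with probability at most $e^{-cK}$. For each point $\tau$, let $\Pi_\tau$ be the zero-one matrix that matches $\theta\in\Theta$ to the cell containing $(\theta+\tau,\tau)$. It has norm one, and $\mathbb E\Pi_\tau1_S=\deg_S$. The matrix Bernstein inequality [18] bounds the norm of $\sum(\Pi_\tau-\mathbb E\Pi_\tau)$ by $O(\sqrt{K\ell})$, which gives (14).

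Let $X(\theta)=\langle x,e_\theta\rangle$, and let $\mathcal M$ be the set of $\theta\in\Theta$ within $1/(\gamma f)$ of $\mathcal T$. Then $|\mathcal M|\lesssim K/\gamma$. By (T1), $|X|\lessapprox K^{-1/2}$ everywhere and $\sum_\Theta|X|\lesssim\sqrt K$. Outside $\mathcal M$ we have $|X|\lessapprox\gamma^3K^{-1/2}$.

A cell contributes at most $1/N$ to $\deg_S(\theta)$, and only for $\theta$ in an arc of length $2/m$. Hence

$$\sum_{\theta\in\mathcal M}\deg_S(\theta)\lessapprox\frac{|S|K}{\gamma fm}.\tag{15}$$

By (T2), $|S_0|\lesssim K^2/\gamma^2$. So the algorithm discards $\lessapprox\gamma^2K$ points of $\mathcal M$.

*Step 2: smoothing.* Apply Lemma 2 with $\delta=\gamma^4$, and define $x_n$ for all integers $n$ by (1). Put

$$E_{n,h}=\hat u_n\hat u_{n+h}-\phi(x_n)\phi(x_{n+h}).$$

For $m>1$, sign changes and the band edge affect at most $m(Z+1)\le\delta^2f$ values of $n$. Shifting the unimodal weights by $h$ changes them by $O(m/f)$ in $\ell_1$. For $m=1$ neither effect occurs. Thus $\|E_{\cdot,h}\|\lesssim\delta$ for every $h$.

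Let $\hat E$ be the transform (6) of $E$. Call a quantity *large* if its modulus is at least $\gamma/((R+3)K)$. By (T2), the set $S_E$ of cells in which $\hat E$ is somewhere large satisfies

$$|S_E|\lessapprox\gamma^6K^2.\tag{16}$$

We need one more concentration bound. Let $F$ be smooth and Lipschitz, and let $|b_h|\le2$. By (T2) at scale $1/m$, the gradient of $m^{-1}\sum_hb_hF(x_{n\pm h})$ in $\zeta$ has norm $O(\operatorname{Lip}(F)\sqrt{Q/m})$. So (T3) gives, with high probability,

$$\Big|\frac1m\sum_{h<m}b_h\big(F(x_{n\pm h})-\mathbb EF(x_0)\big)\Big|\lessapprox\frac{\operatorname{Lip}(F)}{\sqrt m}.\tag{17}$$

We use this for $F=\phi$ and $F=\partial\phi$, whose means are $0$ and $c_\phi$. The weights are $e_\theta(h)$ or $fW_{n-h}e_\theta(h)$, for all $\theta$ and all $|n|\le2f$. From now on we work on the events of Steps 1 and 2 and of Theorem 1. None of them depends on $g$.

*Step 3: expansion at true spikes.* At least $K/(2D)$ spikes have $|a_k|^2\ge1/(2K)$. Choose $R$ of them uniformly without replacement and label them $1,\dots,R$. Let $\hat\tau_j$ be the fine-grid point nearest to $\tau_j$, and put $x^-=x-\sum_{k\le R}a_ke_k$. We claim that

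$$A(\theta+\hat\tau_j,\hat\tau_j)=c_*a_jX(\theta)+\hat E(\theta+\tau_j,\tau_j)+B_j(\theta)+\sum_{k\le R}C_{jk}(\theta)+O_j(\theta),\tag{18}$$

where $|c_*|$ lies between positive constants and the last three terms are as follows. Expand $\phi(x_n)\phi(x_{n+h})$ to first order around $x^-$.

The term of order zero is

$$B_j(\theta)=\frac1m\sum_{h,n}W_n\phi(x_n^-)\phi(x_{n+h}^-)\bar e_\theta(n)\bar e_{\tau_j}(n+h).$$

Since $\|x-x^-\|_\infty\lessapprox m^{-1/2}$, the bound (17) holds for $x^-$ too. Parseval's identity in the index $n+h$ gives $\int|B_j(\theta)|^2d\tau_j\lessapprox\delta^{-4}/(fm)$. Thus, for fixed $x^-$ and $\theta$,

$$B_j(\theta)\text{ is large on a set of }\tau_j\text{ of measure}\lessapprox\gamma^{-18}\rho.\tag{19}$$

Spike $k$ contributes four first-order terms, with factors $a_ke_k(n)$, $a_ke_k(n+h)$ and their conjugates. For $k\ne j$, let $C_{jk}$ be the transform of all four. For $k=j$, let it be the transform of the two conjugate terms. For fixed $h$, each of these terms has distinct frequencies, as $n$ varies, in each of the variables $\tau_j$ and $\tau_k$. By Parseval's identity and Minkowski's inequality, its mean square in either variable is $\lessapprox\delta^{-4}/(Kf)$. Hence, with everything else fixed,

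$$C_{jk}(\theta)\text{ is large on a set of }\tau_j\text{, or of }\tau_k\text{, of measure}\lessapprox\gamma^{-18}K/f.\tag{20}$$

The two remaining terms give $a_j\langle Y,e_\theta\rangle$, where

$$Y_n=\phi(x_n)\frac1m\sum_h\partial\phi(x_{n+h})+\partial\phi(x_n)\frac1m\sum_h\phi(x_{n+h})\bar e_{\tau_j}(h).$$

Here we have replaced $x^-$ by $x$. That replacement and the Taylor remainder contribute $\lessapprox\delta^{-4}/K$ in $\ell_2(\Theta)$.

If $m>1$, then $m\ge\delta^{-10}$, and (17) gives $\|Y-c_\phi\phi(x)\|\lessapprox\delta$. If $m=1$, then $Y=2(\phi\,\partial\phi)(x)$, and this function has third derivatives $O(\delta^{-8})$. In both cases (9) yields

$$Y=c_*x+\xi_0+\xi_1,\qquad\|\xi_0\|\lessapprox\delta,\qquad\|\xi_1\|_*\lessapprox\delta/\sqrt K .$$

For $m>1$ we have $c_*=c_\phi^2$, which is of constant order as in Section 5.3. For $m=1$, pair the identity with $x$ and use $\langle Y,x\rangle=1-\langle\chi(x)^4\rangle$ to reach the same conclusion.

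Collect all remainders and the rounding error in $O_j$. It is the sum of a part with $\ell_2(\Theta)$ norm $\lessapprox\delta/\sqrt K$ and a part that is uniformly $\lessapprox\delta/K$. So $O_j$ is large at $\lessapprox\gamma^6K$ points of $\Theta$. This establishes (18).

*Step 4: counting errors.* Call $\theta$ *bad for $j$* if one of the $R+3$ error terms in (18) is large. We show that, for some choice of the $R$ spikes, the following two sets have size $\lessapprox\gamma^2K$:

- (i) the points of $\mathcal M$ that are bad for some $j$;
- (ii) the selected points that are bad for all $j$.

We may ignore the points where some $O_j$ is large. Since $R=2r+1$, each other point of (ii) has $r$ indices with $\hat E$ large, or $r$ indices with $B_j$ large, or three indices $j$ with some $C_{jk}$ large.

First consider $B_j$ and $C_{jk}$, which do not depend on $g$. Given the other spikes and all amplitudes, $(\tau_1,\dots,\tau_R)$ has density at most $2^R$. Apart from $O(R/\gamma)$ points, $\mathcal M$ is determined by the other spikes. By (19) and (20), the expected contribution of these terms to (i) is $\lessapprox\gamma^{-19}\rho K+1/\gamma$.

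The expected number of points with $r$ large terms $B_j$ is at most $f(Q^C\gamma^{-18}\rho)^r$. Three indices with large $C_{jk}$ involve at least two different sets $\{j,k\}$. One of these sets contains a variable absent from the other, and we integrate that variable first. This gives an expected count $\lessapprox f(\gamma^{-18}K/f)^2$.

By (13), these expectations total at most $\gamma^3K$. By Markov's inequality, outside an event of probability $\gamma$, the total count averaged over the choice of the $R$ spikes is at most $\gamma^2K$. Fix a spike train outside this event, and any admissible $g$.

It remains to average the contribution of $\hat E$ over the choice of spikes. By (14)–(16) and Cauchy–Schwarz, its contribution to (i) is

$$\lessapprox\sum_{\theta\in\mathcal M}\big(\deg_{S_E}(\theta)+\nu_{S_E}(\theta)\big)\lessapprox\gamma^5\rho K+\gamma^{5/2}K .$$

If $\theta$ is selected, every $(\theta+\tau_j,\tau_j)$ lies in a cell of $S_0$, because rounding changes $A$ by $O(N^{-2})$. For (ii) we may therefore use $S'=S_0\cap S_E$, whose degree is at most $\gamma^{-5}\rho$ at every undiscarded point. Since $r\ge2$, the contribution is

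$$\lessapprox\sum_{\theta\in\Theta}\min\big\{1,8D(\gamma^{-5}\rho+\nu_{S'}(\theta))\big\}^r\lessapprox f(D\gamma^{-5}\rho)^r+\sum_{\theta\in\Theta}\nu_{S'}(\theta)^2\lessapprox\gamma^6K .$$

So a suitable choice of spikes exists, and the algorithm tries it.

*Step 5: the signs.* For this choice put $\lambda=c_*a_1$, so that $|\lambda|^2\gtrsim1/K$. Let $\hat X(\theta)$ be the coefficient of $e_\theta$ in $\hat x$, with $\hat X(\theta)=0$ for unselected $\theta$. We bound $|\hat X-\lambda X|$ in three cases.

- On the sets (i) and (ii), and at discarded points of $\mathcal M$, the error is $\lessapprox1/K$. There are $\lessapprox\gamma^2K$ such points.
- At any other point of $\mathcal M$, the error is $\lessapprox\gamma/K$. This is clear if the point is selected. Otherwise $|c_*a_jX(\theta)|\le4\gamma/K$ for some $j$, and $|a_1|\lessapprox|a_j|$.
- Outside $\mathcal M$ we have $|c_*a_jX|\le\gamma/K$, so every selected point belongs to (ii). The unselected points have total squared error $\lessapprox\gamma^3/K$.

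Altogether, $\sum_\Theta|\hat X/\lambda-X|^2\lessapprox\gamma$. Since $\sum_\Theta X(\theta)e_\theta(n)=NW_nx_n$, Parseval's identity gives

$$\frac1N\sum_n|\hat x_n/\lambda-NW_nx_n|^2\lessapprox\gamma .$$

Choose $\omega$ with $\operatorname{Re}(\omega\lambda)\ge|\lambda|/\sqrt2$. Let $\mathcal B$ be the set of $n$ with $s_n\ne\operatorname{sign}g_n$. On $\mathcal B$ we have $|\hat x_n/\lambda-NW_nx_n|\ge NW_n|x_n|/\sqrt2$. By Cauchy–Schwarz,

$$\big\|x-|x|s\hat u\big\|^2=4\sum_{\mathcal B}W_n|x_n|^2\le4\|x\|_\infty\Big(N\sum_{\mathcal B}W_n^2|x_n|^2\Big)^{1/2}\lessapprox\sqrt\gamma .$$

For large $C_1$ this implies (4). By Theorem 1, the program (3) returns a positive multiple of $x$, which passes the final test.

Conversely, any $\hat z$ that passes the test makes $y/\hat z$ real and nowhere zero. By (7) and Fubini's theorem, Theorem 2 applies almost surely for almost every vector of moduli. So $\hat z$ agrees with $x$ up to (2). The total failure probability is at most $\gamma+O(1/f)\le\ell^{-10}$. ∎

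## 6. CONCLUSIONS

For generic complex spikes, a real nonvanishing transfer function can take the place of a subspace model. Nearly linear bandwidth gives identifiability. Under the random model of Theorem 3, the bandwidth needed by our algorithm depends on the filter only through its number of sign changes.

The logarithmic exponents are large and have not been optimized. Our results do not cover real amplitudes or vanishing gains, and stability is proved only when most signs are known. It also remains open whether arbitrary signs can be handled efficiently when $K$ exceeds $\sqrt f$.
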